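# A Short Proof of the Binary Convex Reformulation of Slowly Varying Regression under Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Bertsimas, Digalakis, Li and Skali Lami that slowly varying regression under sparsity is equivalent to a binary convex optimization problem. The linear system that defines their relaxation is read in two ways. At binary points, it is the optimality condition of the regression problem. After multiplication by the Gram matrix, it is the optimality condition of a convex quadratic that is affine in the indicator variables. The first reading gives exactness and the second gives convexity. No pseudoinverse, matrix inversion lemma, Hessian of the relaxation, perspective function or duality theorem is needed.

## 1. Introduction

We revisit *slowly varying regression under sparsity* (SSVR), in which one sparse regression is fitted at each vertex of a graph, and adjacent vertices are encouraged to have similar coefficients and supports. Bertsimas et al. (2025) introduced the model and solved it with a cutting plane method. That method rests on their main theorem, which eliminates the coefficients and leaves a convex function of the support indicators. We refer to their results by the numbering of the arXiv version.

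### 1.1. The Reformulation: An Initial Statement

The data of the problem reduce to a symmetric positive semidefinite matrix $M\in\mathbb R^{n\times n}$, a vector $\mu\in\mathbb R^n$ and a ridge weight $\lambda>0$. For $z\in\mathbb R^n_+$, write $Z=\operatorname{Diag}(z)$ and

$$
\beta^*(z)=(\lambda I+ZM)^{-1}Z\mu,\qquad f(z)=-\tfrac12\,\mu^\top\beta^*(z). \tag{1}
$$

The theorem makes two claims. The function $f$ is *exact*: at binary $z$ it gives the optimal regression cost, up to a fixed shift and scaling. It is also *convex*.

Convexity is hard to see from (1) because $\lambda I+ZM$ is not symmetric. However, $M(\lambda I+ZM)=\lambda M+MZM$ is symmetric, positive semidefinite and still affine in $z$. This observation drives the proof.

### 1.2. Contributions and Outline

- **A shorter proof.** Beyond matrix multiplication and elementary linear algebra, we use two facts. The minimizers of a convex quadratic are its stationary points, and a pointwise maximum of affine functions is convex.
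- **Full strength.** The argument covers every positive semidefinite $M$, singular or not, every $\mu$, and every constraint set on the binary variables. It gives convexity on all of $\mathbb R^n_+$, with no separate treatment of the boundary.
- **By-products.** The Moore–Penrose equality on which the original proof is built follows as a corollary, as does the formula for the cuts.

The contribution is the proof. The theorem is due to Bertsimas et al. (2025), and the auxiliary quadratic that we use appears in Liu et al. (2023).

Section 2 recalls the mixed-integer optimization (MIO) formulation, and Section 3 states the results. Section 4 interprets the relaxation, and Section 5 derives the cuts. Appendix A contains the proofs; the core argument is Appendix A.2.

### 1.3. Relevant Literature: Solving Sparse Quadratic Models

The original proof expresses the optimal coefficients through a pseudoinverse and converts that expression into (1) with the binomial inverse theorem. It then shows that the Hessian of $f$ is positive semidefinite, using a further pseudoinverse identity. The literature offers three other routes to the theorem.

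*Reduction to sparse ridge regression.* Pilanci et al. (2015) and Bertsimas and Van Parys (2020) reformulate sparse ridge regression with an objective of the form $y^\top(I+\lambda^{-1}AZA^\top)^{-1}y$. SSVR takes this form once the edge penalties are written as extra observations. This route needs a factorization $M=A^\top A$, $\mu=A^\top y$, the matrix inversion lemma to pass between the two closed forms, and convexity of the matrix fractional function.

*Duality.* Bertsimas et al. (2021, Theorem 2.5) and Bertsimas and Cory-Wright (2022) use strong duality to write the inner problem as a maximum of affine functions of $z$. To obtain convexity of the particular function (1), one must then also solve the dual at fractional $z$.

*Perspective functions.* One can replace $\beta_i^2$ by $\beta_i^2/z_i$ (Frangioni and Gentile 2006, Günlük and Linderoth 2010) and minimize over $\beta$; see Xie and Deng (2020) and Wei and Küçükyavuz (2023). This route is short once its tools are granted. It needs an extended-valued definition at $z_i=0$, joint convexity of the perspective, and preservation of convexity under partial minimization. A computation on the support of $z$ then identifies the result with (1).

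The closest work is Liu et al. (2023, Theorem 3.1). Their saddle function for sparse ridge regression is $-H/\lambda$, with $H$ as in (5) below. They reach it from the perspective formulation through a Fenchel conjugate, an exchange of minimum and maximum, and a reparametrization, and they use it to bound nodes in branch-and-bound. Their Theorem 3.2 identifies its optimizer when all $z_i=1$.

We observe that the gradient of $H$ is $2M$ times the residual of the system defining $\beta^*(z)$. Thus $\beta^*(z)$ minimizes $H(z,\cdot)$ for every $z\ge0$, and none of those derivation steps is needed. The same vector serves for both halves of the theorem, so there is no second closed form to reconcile with (1).

### 1.4. Relevant Literature: Kernel Regression

The function $H$ is also the objective of kernel ridge regression (Saunders et al. 1998) with sample weights (see Suykens et al. 2002). For unit weights, its optimal value is the known formula discussed by Zhdanov and Kalnishkan (2013). Proving concavity of a matrix expression by writing it as a minimum of linear functions is likewise a classical device, familiar from the theory of parallel sums initiated by Anderson and Duffin (1969). We use none of these results as an input.

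## 2. The MIO Formulation

Let $G$ be a simple undirected graph on $[T]=\{1,\dots,T\}$ with edge set $E$, each edge being listed once. Vertex $t$ carries data $X^t\in\mathbb R^{N\times D}$ and $y^t\in\mathbb R^N$. Put $n=TD$. For $b=(b^1,\dots,b^T)\in\mathbb R^n$, define

$$
J(b)=\sum_{t=1}^T\|y^t-X^tb^t\|_2^2+\lambda\sum_{t=1}^T\|b^t\|_2^2+\lambda_\delta\sum_{(t,t')\in E}\|b^t-b^{t'}\|_2^2,
$$

where $\lambda>0$ (denoted $\lambda_\beta$ in the original paper) and $\lambda_\delta\ge0$.

Let $\mathcal Z$ be the set of binary triples $(z,s,w)$ that satisfy the following constraints for all features $d\in[D]$, vertices $t$ and edges $(t,t')$:

- *Local sparsity:* $\sum_d z^t_d\le K_{\rm L}$.
- *Global sparsity:* $z^t_d\le s_d$ and $\sum_d s_d\le K_{\rm G}$.
- *Sparsely varying support:* $|z^t_d-z^{t'}_d|\le w^{t,t'}_d$ and $\sum_{(t,t')\in E}\sum_d w^{t,t'}_d\le K_{\rm C}$.

The MIO formulation of SSVR is

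$$
\min_{(z,s,w)\in\mathcal Z}\ \min_{\beta\in\mathbb R^n}\ J(Z\beta). \tag{2}
$$

## 3. The Binary Convex Reformulation

We first put the objective in matrix form. Let $\mu^t=(X^t)^\top y^t$, and let $M$ be the symmetric matrix with $D\times D$ blocks

$$
M^{t,t}=(X^t)^\top X^t+\lambda_\delta\deg(t)\,I,\qquad
M^{t,t'}=\begin{cases}-\lambda_\delta I,& t,t'\text{ adjacent},\\ 0,&\text{otherwise}\end{cases}\quad(t\ne t').
\tag{3}
$$

**Lemma 1.** *The matrix $M$ is positive semidefinite, and $J(b)=C+q(b)$, where $C=\sum_t\|y^t\|_2^2$ and*

$$
q(b)=b^\top(M+\lambda I)b-2\mu^\top b. \tag{4}
$$

This is a direct expansion (Appendix A.1). Next, we introduce a second quadratic, which is affine in $z$:

$$
H(z,b)=\lambda\,b^\top Mb+\sum_{i=1}^n z_i\,(\mu-Mb)_i^2. \tag{5}
$$

The following proposition says that $\beta^*(z)$ solves two minimization problems.

**Proposition 1.** *Let $M$ be any symmetric positive semidefinite matrix, and let $\mu\in\mathbb R^n$, $\lambda>0$ and $z\in\mathbb R^n_+$.*

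*(a) The matrix $\lambda I+ZM$ is invertible, so $\beta^*(z)$ is well defined.*

*(b) If $z$ is binary, then $\min_\beta q(Z\beta)=-\mu^\top\beta^*(z)$. The minimizers are the vectors $\beta$ with $Z\beta=\beta^*(z)$, and $\beta^*(z)$ is one of them.*

*(c) The vector $\beta^*(z)$ minimizes $H(z,\cdot)$, and $\min_b H(z,b)=\lambda\,\mu^\top\beta^*(z)$.*

Appendix A.2 proves the proposition. Parts (b) and (c) give the two halves of the main theorem (Appendix A.3).

**Theorem 1** (Bertsimas et al. 2025, Theorem 1). *Let $M$ and $\mu$ be the SSVR data defined above, and let $\lambda>0$. The function $f$ in (1) is convex on $\mathbb R^n_+$, and Problem (2) is equivalent to the binary convex problem*

$$
\min_{(z,s,w)\in\mathcal Z}\ f(z). \tag{6}
$$

*Precisely, $\min_\beta J(Z\beta)=C+2f(z)$ for every binary $z$. Moreover, $(z,s,w,\beta)$ solves (2) if and only if $(z,s,w)$ solves (6) and $Z\beta=\beta^*(z)$.*

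The proof does not use the form of $\mathcal Z$, and it uses the SSVR data only through Lemma 1. It therefore applies to any objective of the form (4) with $M$ positive semidefinite, under any constraints on the indicators.

## 4. Discussion of the Relaxation

Regard $M$ as the kernel matrix of $n$ data points with responses $\mu_1,\dots,\mu_n$. Then $H(z,\cdot)$ is the kernel ridge objective in which point $i$ has weight $z_i$. Proposition 1 says that selecting *features* in the original regression produces the same coefficients as selecting *observations* in this kernel regression. The optimal cost of a weighted regression is concave in the weights, and $f$ is that cost multiplied by $-1/(2\lambda)$. This is why (1) is convex.

For example, take $n=1$ and $M=m\ge0$. Then $H(z,b)=\lambda mb^2+z(\mu-mb)^2$ is minimized at $b=z\mu/(\lambda+mz)$, with value $\lambda\mu^2z/(\lambda+mz)$. Each choice of $b$ gives a line in $z$, and this concave curve is their lower envelope.

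The pseudoinverse equality that precedes the theorem in the original treatment can now be deduced from Proposition 1 (Appendix A.4).

**Corollary 1** (Bertsimas et al. 2025, Proposition 1). *For positive semidefinite $M$, $\lambda>0$ and binary $z$,*

$$
\big(Z(M+\lambda I)Z\big)^\dagger Z=(\lambda I+ZM)^{-1}Z.
$$

## 5. Cuts for the Exact Cutting Plane Algorithm

A cutting plane method for (6) needs an affine lower bound on $f$ that is tight at the current point. Fixing the second argument of $H$ supplies one (Appendix A.5).

**Corollary 2.** *Let $\bar z\in\mathbb R^n_+$ and $\bar r=\mu-M\beta^*(\bar z)$. For every $z\in\mathbb R^n_+$,*

$$
f(z)\ \ge\ f(\bar z)-\frac1{2\lambda}\sum_{i=1}^n\bar r_i^{\,2}\,(z_i-\bar z_i).
$$

*Moreover, $\partial f(\bar z)/\partial z_i=-\bar r_i^{\,2}/(2\lambda)$ for every $i$.*

This is the gradient of Bertsimas et al. (2025, Lemma 3), written as a squared residual. The resulting cuts are the known projected perspective cuts; compare Wei and Küçükyavuz (2023, Corollary 1).

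## 6. Conclusion

We have derived the binary convex reformulation of SSVR from a single linear system. At binary points, its residual is half the gradient of the regression cost. At every nonnegative point, $M$ times its residual is half the gradient of a convex quadratic that is affine in the indicators. Exactness, convexity, the pseudoinverse equality and the cuts all follow from these two identities.

## Appendix A. Technical Proofs

### A.1. Proof of Lemma 1

By (3),

$$
b^\top Mb=\sum_t\|X^tb^t\|_2^2+\lambda_\delta\sum_{(t,t')\in E}\|b^t-b^{t'}\|_2^2\ \ge\ 0.
$$

The remaining terms in the expansion of $J(b)$ are $\lambda\|b\|_2^2-2\mu^\top b+C$. ∎

### A.2. Proof of Proposition 1

**(a)** Suppose that $(\lambda I+ZM)v=0$. Multiplying on the left by $v^\top M$ gives

$$
\lambda\,v^\top Mv+\sum_i z_i(Mv)_i^2=0.
$$

Every term is nonnegative, so $z_i(Mv)_i=0$ for all $i$. Hence $\lambda v=-ZMv=0$, which proves (a).

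It follows that $x=\beta^*(z)$ is the unique zero of

$$
R(b)=(\lambda I+ZM)b-Z\mu=\lambda b-Z(\mu-Mb).
$$

With $r=\mu-Mx$, the equation $R(x)=0$ reads

$$
\lambda x=Zr. \tag{7}
$$

**(b)** Here $Z^2=Z$, so (7) gives $Zx=x$. The convex quadratic $\beta\mapsto q(Z\beta)$ has gradient

$$
2Z(M+\lambda I)Z\beta-2Z\mu=2R(Z\beta).
$$

Its minimizers are therefore the vectors $\beta$ with $Z\beta=x$, and these include $x$. Since $x^\top r=x^\top Zr=\lambda x^\top x$, the minimum is

$$
q(x)=\lambda x^\top x-x^\top r-\mu^\top x=-\mu^\top x.
$$

**(c)** The convex quadratic $H(z,\cdot)$ has gradient

$$
2\lambda Mb-2MZ(\mu-Mb)=2MR(b),
$$

which vanishes at $x$. By (7), the minimum is

$$
H(z,x)=\lambda\,x^\top Mx+r^\top Zr=\lambda\,x^\top(Mx+r)=\lambda\,\mu^\top x. \qquad ∎
$$

### A.3. Proof of Theorem 1

By Lemma 1 and Proposition 1(b), for each binary $z$ the inner minimum in (2) equals $C+2f(z)$ and is attained exactly when $Z\beta=\beta^*(z)$. This proves the equivalence. By Proposition 1(c), for every $z\in\mathbb R^n_+$,

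$$
f(z)=\max_{b\in\mathbb R^n}\Big\{-\frac{1}{2\lambda}H(z,b)\Big\}. \tag{8}
$$

Thus $f$ is a pointwise maximum of affine functions of $z$, and so it is convex. ∎

### A.4. Proof of Corollary 1

Let $B=Z(M+\lambda I)Z$ and take any $\mu$. By the proof of Proposition 1(b), the solutions of $B\beta=Z\mu$ are the vectors with $Z\beta=\beta^*(z)$. The one of least norm vanishes off the support of $z$, so it is $\beta^*(z)$. The least-norm solution of a consistent linear system is given by the pseudoinverse, so $B^\dagger Z\mu=(\lambda I+ZM)^{-1}Z\mu$. Since $\mu$ is arbitrary, the claim follows. ∎

### A.5. Proof of Corollary 2

Take $b=\beta^*(\bar z)$ in (8). The inequality follows from

$$
H\big(z,\beta^*(\bar z)\big)=-2\lambda f(\bar z)+\sum_i\bar r_i^{\,2}(z_i-\bar z_i).
$$

For the derivative, note that $\lambda I+ZM$ remains invertible on a neighborhood of $\bar z$ in $\mathbb R^n$, so $\beta^*$ is smooth there. The identities $\nabla_bH(z,\beta^*(z))=0$ and $H(z,\beta^*(z))=-2\lambda f(z)$ were derived from (7) alone, so they hold throughout that neighborhood. The chain rule now gives $-2\lambda\,\partial f(\bar z)/\partial z_i=\bar r_i^{\,2}$. ∎
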